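# How many steady states can a mean-field network of two-state units have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic two-state units with an Arrhenius activation rate and excitatory coupling are considered on uncorrelated random networks, within the heterogeneous mean-field approximation. Two different degrees are known to permit tristability. We ask how many linearly stable steady states can coexist at a given noise intensity $D$ if the degree distribution and the coupling strength may be chosen freely. A network with $K$ different degrees is shown to have at most $2K+1$ steady states, of which at most $K+1$ are stable. Both numbers are attained at sufficiently low noise, and they replace the earlier estimate $O(2^K)$. The noise imposes a second limit. If the prefactor of the rate equals the inverse mean excitation time, the maximal number of stable states is asymptotic to $\min\{K+1,\;1.2779\ldots\,e^{1/(4D^2)}\}$ as $D\to0$, uniformly in $K$. The waiting time in the excited state may have any distribution with finite mean.

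## 1 Introduction

Units that switch at random between a rest state and an excited state are a common reduced description of excitable systems. Under global excitatory coupling they become bistable at low noise [1, 2]. Christ, Sonnenschein and Schimansky-Geier [3] placed such units on uncorrelated random networks. For two different degrees they found one, three or five steady states. For $K$ degrees they estimated the maximal number of stable states as $O(2^K)$, and they noted that each further degree adds a step to the self-consistency equation.

The bound $2^K$ follows from the classical count of zeros of exponential polynomials [4]. This many stable states do occur for $K$ weakly coupled bistable communities [5]. For a related Ising model with $K$ coupling values, Bovier, den Hollander and Marello [6] give numerical examples with up to $2K+1$ solutions for small $K$. If the steps were translates of a single logistic function, a linear bound would follow by counting the zeros of a rational function. In a network, however, the degree sets the steepness of a step as well as its position, and that argument is lost.

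Here a further question is raised. How much multistability does a *given noise level* allow when the network is arbitrary? Let $b=1/D-\log(\gamma_0\tau)$, where $\gamma_0$ is the prefactor of the activation rate and $\tau$ the mean excitation time. Let $M(K,b)$ be the largest number of linearly stable mean-field steady states, taken over all coupling strengths and all networks with at most $K$ different degrees. Two results are obtained.

**Result 1.** *For every $b$, a network with $K$ degrees has at most $2K+1$ mean-field steady states, and $M(K,b)\le K+1$. For each $K$, both bounds are attained when $b$ is large enough.*

**Result 2.** *As $b\to\infty$, uniformly in $K\ge1$,*

$$M(K,b)=(1+o(1))\,\min\Big\{K+1,\ \exp\Big(\frac{b^2}{4}+\frac{\pi^2}{12}-\gamma_E\Big)\Big\},\tag{1}$$

*where $\gamma_E$ is Euler's constant.*

Section 2 recalls the model. In Section 3 the self-consistency equation is continued to a complex sector, which yields Result 1. Section 4 proves Result 2, first the upper bound and then a matching construction. Four longer calculations are placed in the appendices.

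## 2 Two-state units on uncorrelated networks

### 2.1 Mean-field equations

The network has $N$ nodes, with distinct positive degrees $k_1,\dots,k_K$ and degree distribution $p(k)$. Let $P_i(t)$ be the probability that a unit of degree $k_i$ is excited. Let $Z(t)$ be the survival probability of the excited state, with $0<\tau=\int_0^\infty Z\,dt<\infty$. The equations of [3] read

$$P_i(t)=\int_0^\infty\gamma_i(t-t')\,\big(1-P_i(t-t')\big)\,Z(t')\,dt',\qquad \gamma_i=\gamma_0\exp\Big(-\frac{1-\sigma k_i r/N}{D}\Big).\tag{2}$$

Here $\sigma>0$ is the coupling strength. The mean field is $r=\sum_ic_iP_i$, with $c_i=k_ip(k_i)/\langle k\rangle$.

### 2.2 Steady states

Put $S(u)=1/(1+e^{-u})$ and $a_i=\sigma k_i/(ND)$. A steady state has $P_i=S(a_ir-b)$. Its mean field is therefore a positive fixed point of

$$F(x)=\kappa+\sum_{i=1}^Kc_i\,S(a_ix-b),\tag{3}$$

with $\kappa=0$ and $\sum c_i=1$. A state is called stable if its characteristic equation has no root in the closed right half-plane. By Appendix A this is equivalent to $F'(r)<1$. Between two stable states lies another steady state, so at most $(m+1)/2$ out of $m$ steady states are stable.

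It is convenient to admit in (3) any $\kappa\ge0$, any $c_i>0$ and any distinct $a_i>0$. The simple fixed points of such a function can be realized by a network, with unchanged stability, in three steps.

- A constant $\kappa>0$ is replaced by $\kappa S(ax-b)$ with large $a$. This costs one additional degree.
- The rescaling $F(x)\to F(sx)/s$ normalizes the sum of the weights.
- After a small perturbation, the weights and the ratios of the $a_i$ are rational. Then $k_i\propto a_i$, $p(k_i)\propto c_i/k_i$ and a suitable $\sigma$ define the network.

## 3 Networks with $K$ degrees

### 3.1 Counting the steady states

Let $h(u)=S(u-b)/u$. The fixed points solve

$$H(x):=\frac{F(x)}x=\frac\kappa x+\sum_ic_ia_i\,h(a_ix)=1 .$$

For $b\le2$ one has $1+e^{u-b}\ge2+u-b\ge u$, hence $h'/h=(1+e^{u-b})^{-1}-1/u\le0$. Then $H$ decreases strictly from $\infty$ to $0$, and the steady state is unique.

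From now on let $b>2$ and

$$u_0=b+i\pi,\qquad\varphi=\arg u_0\in(0,\pi/2).$$

The function $H$ is analytic in the sector $|\arg x|<\varphi$. On the upper boundary ray it has $K$ simple poles $x_i=u_0/a_i$. The count rests on the inequality

$$\frac{d}{d\theta}\operatorname{Im}h(\theta u_0)>0\qquad(\theta>0,\ \theta\ne1),\tag{4}$$

which is proved in Appendix B. Since all weights are positive, $\operatorname{Im}H$ increases strictly on each of the $K+1$ intervals into which the poles divide the ray. On the last interval it tends to $0$ and is therefore negative. Thus $H$ is real at no more than $K$ points of the ray.

Now truncate the sector by a small and a large circular arc, and indent its boundary inwards by small semicircles around the poles. The resulting contour encloses all positive fixed points.

On the two arcs $H\sim F(0)/x$ and $H\sim F(\infty)/x$, and these relations may be differentiated. Hence $\arg H$ is monotone there, and $H$ is real once on each arc. Near $x_i$ one has $H=c_i/[a_ix_i(x-x_i)]+O(1)$. On the semicircle, $\arg H$ thus runs monotonically between values close to $-2\varphi$ and $\pi-2\varphi$, and $H$ is real exactly once. The lower ray is the mirror image of the upper one.

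Altogether $H$ is real at no more than $4K+2$ points of the contour. Its winding number about any real point off the image curve is therefore at most $2K+1$. If the curve passes through $1$, a nearby real level is used together with Rouché's theorem. The argument principle gives

$$\#\{x>0:\ F(x)=x\}\le2K+1,\quad\text{counted with multiplicity.}\tag{5}$$

At most $K+1$ of these states are stable. In particular, a binary network never exceeds the tristability found in [3].

### 3.2 The limit of vanishing noise

Take $\kappa=0$, $c_i=1/K$ and $a_i=b/r_i$ with $r_i=(i-\frac12)/K$. As $b\to\infty$, $F$ tends to a staircase, and $F(x)-x\to\pm1/(4K)$ at $x=r_i\pm1/(4K)$. Moreover $F(0)>0$ and $F(1)<1$. For large $b$ this gives $2K+1$ sign changes. By (5) all zeros are simple, so $K+1$ of them are stable. This completes the proof of Result 1.

## 4 Arbitrary degree distributions

Throughout this section $b$ is large. Define

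$$\delta=\frac\varphi\pi,\qquad L=\frac{\log(1+e^b)}{\delta}=b^2+\frac{\pi^2}3+o(1),\tag{6}$$

where $1/\delta=b+\pi^2/(3b)+O(b^{-3})$ was used. The map $x=z^\delta$ takes the slit plane $\Omega=\mathbb C\setminus(-\infty,0]$ onto the sector. All steady states of a network lie between $x_-=S(-b)$ and $1$. This interval has length $L$ in the variable $\log z$.

### 4.1 Upper bound

It will be shown that the number $m$ of steady states of any network obeys

$$m\le\big(2e^{-\gamma_E}+o(1)\big)\,e^{L/4}.\tag{7}$$

Suppose that $m\ge Ae^{L/4}$, with $A>0$, along a sequence of networks with $b\to\infty$. The aim is to prove $A\le2e^{-\gamma_E}$.

**Pick functions.** A Pick function will mean an analytic function on $\Omega$ that is real on the positive axis and has nonnegative imaginary part in the upper half-plane. Such a function has the representation [7]

$$\Psi(z)=d_0+d_1z+\int_{[0,\infty)}\Big(\frac1{1+s}-\frac1{z+s}\Big)d\rho(s),\tag{8}$$

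with $d_0$ real, $d_1\ge0$, $\rho\ge0$ and $\int(1+s)^{-2}d\rho<\infty$.

On the ray $u=\theta u_0$ one has

$$\frac1{uS(u-b)}=\frac1\theta\int_0^{\theta-1}e^{-u_0s}\,ds .$$

The imaginary part is negative for $\theta\ne1$, because $\int_0^{\theta-1}e^{-bs}\sin\pi s\,ds>0$. So $\operatorname{Im}[uS(u-b)]\ge0$ on both sides of the sector $0<\arg u<\varphi$. The polar part $u_0/(u-u_0)$ has positive imaginary part inside this sector, and the growth at infinity is linear. By the Phragmén–Lindelöf principle, $\operatorname{Im}[uS(u-b)]>0$ inside. The same then holds for $xF(x)$ and for $\log(xF(x))$.

The two ends of the interval $(x_-,1)$ are described by the two charts

$$\Phi_b(z)=\frac1\delta\log\frac{F(x_-z^\delta)}{x_-}\qquad\text{and}\qquad\Phi_b(z)=-\frac1\delta\log F(z^{-\delta}).$$

In either chart, $\Phi_b\ge0$ on the positive axis and $\Phi_b+\log z$ is a Pick function. The steady states are zeros $z_1,\dots,z_m>1$ of $\Theta_b=\Phi_b-\log z$. The two coordinates of one steady state have the product $e^L$.

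**Choice of a chart.** Consider the Blaschke product

$$B_b(z)=\prod_j\frac{\sqrt{z_j}-\sqrt z}{\sqrt{z_j}+\sqrt z}.$$

Locally uniformly in $\Omega$, the $j$th factor contributes at least a constant times $z_j^{-1/2}$ to $-\log|B_b|$. The contribution is $(2\operatorname{Re}\sqrt z+o(1))z_j^{-1/2}$ as $z_j\to\infty$.

Suppose that, in one chart and along a subsequence, more than $e^{L/6}$ of the $z_j$ lie below $e^{L/4}$. Then $B_b\to0$. Otherwise these $o(m)$ states are omitted in both charts. For every remaining state, the two values of $z_j^{-1/2}$ add up to at least $2e^{-L/4}$. Hence $\sum z_j^{-1/2}\ge A-o(1)$ in one of the charts.

In both cases there are a chart and a subsequence with

$$\limsup|B_b(z)|\le e^{-2A\operatorname{Re}\sqrt z}\quad\text{locally uniformly in }\Omega.\tag{9}$$

**Compactness.** Fix $z_0>0$ and put $Q_b=|\Theta_b(z_0)|+z_0|\Theta_b'(z_0)|$. By (8), the divided difference $\Psi[z,z_0]$ of a nonconstant Pick function takes its values in $\Omega$. Therefore $|\Psi[z,z_0]|^{1/4}\le\sqrt2\operatorname{Re}\big(\Psi[z,z_0]^{1/4}\big)$.

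Write $\Theta_b=\Psi_1-\Psi_2$ with $\Psi_1=\Phi_b+\log z$ and $\Psi_2=2\log z$. The function $G=z_0\Theta_b/(\sqrt z+\sqrt{z_0})^2$ satisfies

$$|G|\le|\Theta_b(z_0)|+z_0|\Psi_1[z,z_0]|+z_0|\Psi_2[z,z_0]| .$$

So $|G|^{1/4}$ has a harmonic majorant whose value at $z_0$ is at most $C(1+Q_b)^{1/4}$, with $C$ absolute. Division by $B_b$ preserves this majorant, by the maximum principle as in F. Riesz's factorization [8].

Harnack's inequality and Cauchy's estimate on the disc $|z-z_0|\le z_0/2$ now give

$$Q_b\le C'(1+Q_b)\max_{\rm disc}|B_b|,$$

with $C'$ absolute. By (9), a large fixed $z_0$ forces $Q_b\le1$ for large $b$. Harnack's inequality in the half-plane $\operatorname{Re}\sqrt z>0$ then bounds $\Theta_b$ throughout $\Omega$. A subsequence of $\Phi_b$ converges locally uniformly to a function $\Phi$ with

$$|\Phi(z)-\log z|\le C\,\frac{(1+|z|)^5}{(\operatorname{Re}\sqrt z)^4}\;e^{-2A\operatorname{Re}\sqrt z}.\tag{10}$$

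**The limit is a Pick function.** Let $\arg x=\delta\vartheta$ with fixed $\vartheta\in(0,\pi)$, and write $a_ix-b=p+iq$. Convexity of the tangent gives $0<q\le(p+b)\vartheta/b$. The quantity

$$\operatorname{Im}S(p+iq)=\frac{\sin q}{2(\cosh p+\cos q)}$$

can be negative only if $q>\pi$, which requires $p>cb$ with $c=\pi/\vartheta-1$. Hence $\operatorname{Im}F(x)\ge-4e^{-cb}F(|x|)$ for large $b$. Dividing by $\delta F(|x|)$ and passing to the limit gives $\operatorname{Im}\Phi\ge0$ on the ray $\arg z=\vartheta$. In the second chart, the complex conjugate inequality is used.

Appendix C shows that a Pick function obeying (10) satisfies

$$\Phi(0+)\le-2\log(A/2)-2\gamma_E.\tag{11}$$

Since $\Phi\ge0$ on the positive axis, $A\le2e^{-\gamma_E}$ follows. This proves (7).

### 4.2 Networks that reach the bound

Let $H_n=\sum_{j\le n}1/j$. It will be shown that, with an absolute constant $C_0$ and for all $n\ge1$,

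$$4H_n\le L-C_0\frac{\log b}b\quad\Longrightarrow\quad M(n+1,b)\ge n+1.\tag{12}$$

First a function (3) with $n$ terms is built for which $F(x)-x$ vanishes to order $2n+1$ at $x=1$. Then its constant $\kappa$ is shown to be positive. Finally the multiple zero is split. Note that $\log n=O(b^2)$ under the assumption in (12). Constants $C$ are absolute.

**Convolution form.** Put $z=e^y$, $x=e^{\delta y}$, $\beta=2\delta$ and $\ell=S'$. Appendix D gives, for $u=|u_0|e^{\delta y}$,

$$\delta^2u^2S'(u-b)=(\ell+\ell*\varepsilon)(y),\qquad|\varepsilon(y)|\le Ce^{\beta y}\big(\delta e^{-|y|/4}+e^{-b/4}\mathbf 1_{y<0}\big).\tag{13}$$

To a measure $\nu$ with masses $\nu_i>0$ at $n$ points $y_i$, assign $a_i=|u_0|e^{-\delta y_i}$ and $c_i=\delta^2a_i\nu_i$. The density $\lambda(y)=e^{\beta y}\sin(\pi\beta)/(\pi\beta)$ satisfies $\ell*\lambda=e^{\beta y}=x^2$. Therefore

$$x^2\big(F'(x)-1\big)=\ell*(\nu+\varepsilon*\nu-\lambda).\tag{14}$$

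In the integration variable $v=S(y')\in(0,1)$ one has $dv=\ell(y')\,dy'$ and

$$\frac{\ell(y-y')}{\ell(y')}=g_z(v):=\frac z{(z+(1-z)v)^2}=\frac1z\sum_{j\ge0}(j+1)\,\omega^jv^j,\qquad\omega=1-\frac1z,\tag{15}$$

where the series holds for $|\omega|<1$. As a function of $v$, $\lambda$ is a multiple of the Jacobi weight $v^\beta(1-v)^{-\beta}$.

**Gauss quadrature.** Let $W$ be a weight with $\lambda/2\le W\le2\lambda$. Let $v_1<\dots<v_n$ and $W_i>0$ be the nodes and weights of the Gauss rule for $W\,dv$, which is exact for degrees below $2n$. Denote by $\mathcal G[W]$ the measure with masses $W_i/\ell(y_i)$ at $y_i=S^{-1}(v_i)$. Two classical properties are needed.

First, $g_z^{(2n)}\ge0$, so the Hermite interpolant at the doubled nodes lies below $g_z$. Exactness of the rule then gives the one-sided characterization of its error (cf. [9]):

$$\ell*(W-\mathcal G[W])(y)=\min\Big\{\int_0^1(g_z-P)\,W\,dv:\ \deg P<2n,\ P\le g_z\text{ on }[0,1]\Big\}.\tag{16}$$

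The error is thus nonnegative and monotone in $W$.

Second, $v_1=\min\int vP^2W\,dv\big/\!\int P^2W\,dv$ over $\deg P<n$, and similarly for $1-v_n$. For Jacobi weights with exponents in $[-\frac12,\frac12]$, both numbers are at least $\sin^2\frac{\pi}{4n+2}$ [10, Theorem 6.21.2]. For $W$ they are therefore at least $1/(36n^2)$. Hence $\mathcal G[W]$ is supported in $[-Y,Y]$, with $Y=\log(36n^2)$.

**Self-consistent weights.** Let $\mathcal K$ be the convex, weakly compact set of nonnegative measures $\nu$ on $[-Y,Y]$ with $\ell*\nu\le2e^{\beta y}$ for all $y$. These measures satisfy $\nu([y,y+1])\le Ce^{\beta y}$. By (13),

$$|\varepsilon*\nu|\le C(\delta+Ye^{-b/4})\lambda\le C\delta\lambda .$$

Let $\Xi(v)$ be a polynomial with $|\Xi|\le\delta$ on $[0,1]$. By the two properties above, the map

$$\nu\mapsto\mathcal G[W],\qquad W=(1+\Xi)\lambda-\varepsilon*\nu=(1+O(\delta))\lambda,\tag{17}$$

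sends $\mathcal K$ into itself. It is continuous, because the moments of $W$ depend continuously on $\nu$. By the Schauder–Tychonoff theorem it has a fixed point, which consists of exactly $n$ masses.

**Positivity of the constant.** Take any fixed point with $\Xi=0$, and choose the real number $\kappa$ so that $F(1)=1$. Put

$$E(y)=1-F'(x),\qquad E_0(y)=e^{-\beta y}\,\ell*(\lambda-\mathcal G[\lambda])\in[0,1].$$

Equations (14), (16) and (17) show that $E=(1+O(\delta))E_0$.

The function $R(z)=1+\beta\int_0^{\log z}\ell*\mathcal G[\lambda]\,dy$ is rational of degree $n$. By (15) it equals $z^\beta+O((z-1)^{2n+1})$. It is therefore the diagonal Padé approximant [11],

$$R(z)=\frac{{}_2F_1(-n,-n-\beta;-2n;1-z)}{{}_2F_1(-n,-n+\beta;-2n;1-z)} .$$

The Chu–Vandermonde sum and the symmetry $R(1/z)=1/R(z)$ give $R(\infty)=1/R(0)=e^{\beta\Lambda}$, with

$$\Lambda=\frac1\beta\sum_{j=1}^n\log\frac{j+\beta}{j-\beta}=2H_n+O(\delta^2)=Y+O(1).$$

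With $\chi$ the indicator function of $[-\Lambda,\Lambda]$, this means

$$\int_{\pm y>0}(1-E_0-\chi)\,e^{\beta(y\mp\Lambda)}\,dy=0.\tag{18}$$

These integrals are concentrated near $y=\pm\Lambda$. To see this, let $d=\big||y|-\Lambda\big|$, and let $T_n$ be the Chebyshev polynomial. For $z<1$ set

$$\Pi(v)=\frac{1+T_n(1-2v)}{1+T_n\big(\frac{1+z}{1-z}\big)} .$$

Then $0\le\Pi\le\min(1,4e^{-2n\sqrt z})$ on $[0,1]$, and $\Pi=1$ at the pole of $g_z$. So $P=g_z(1-\Pi)^2$ is admissible in (16). Together with the mirror argument for $z>1$, this gives $E_0\le8\exp(-2ne^{-|y|/2})$. For $|y|\le\Lambda$ this is at most $Ce^{-d/4}$.

For $|y|\ge\Lambda$, the support and mass bounds in $\mathcal K$, together with (13), give

$$1-E_0\le Ce^{-d/4},\qquad0\le1-E\le Ce^{-d/4}+Ce^{-b/5}\mathbf 1_{y<0}.$$

Consequently, for all $y$,

$$|1-E_0-\chi|\le Ce^{-d/4},\qquad|E-E_0|\le C\min(\delta,e^{-d/4})+Ce^{-b/5}\mathbf 1_{y<0}.\tag{19}$$

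Integration of $F'$ yields

$$F(\infty)e^{-\delta\Lambda}-1=\delta\int_0^\infty(1-E-\chi)\,e^{\delta(y-\Lambda)}dy,$$

$$1-F(0)e^{\delta\Lambda}=\delta\int_{-\infty}^0(1-E-\chi)\,e^{\delta(y+\Lambda)}dy .$$

By (19), each integral differs from the corresponding one in (18) by $O(\delta\log b)$. Thus $F(0)>0$ and

$$\frac1\delta\log\frac{F(\infty)}{F(0)}=4H_n+O\Big(\frac{\log b}b\Big).$$

For a suitable $C_0$, the assumption in (12) makes this smaller than $L$. Then $\kappa\,(1-S(-b))=F(0)-S(-b)F(\infty)>0$, as required.

**Splitting the multiple state.** Now $b$ and $n$ are held fixed. Let $\mu_j=\int v^j\ell\,d(\nu+\varepsilon*\nu-\lambda)$. By (14) and (15),

$$\frac{d}{d\omega}\big(F(x)-x\big)=\delta(1-\omega)^\delta\sum_{j\ge0}(j+1)\mu_j\,\omega^j .\tag{20}$$

At a fixed point of (17) one has $\mu_j=\int_0^1v^j\,\Xi\,\lambda\,dv$ for $j<2n$. These moments can be given any small values by a small polynomial $\Xi$ of degree below $2n$. For small $\eta>0$, choose $\Xi$ and $\kappa$ such that

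$$\mu_{2n-l}=(-1)^{l+1}\eta^{l^2}\quad(1\le l\le2n),\qquad F(1)-1=\eta^{(2n+1)^2}.$$

As $\eta\to0$, every limit of such fixed points is a fixed point with $\Xi=0$. Hence $\kappa>0$ for small $\eta$. The $\mu_j$ are bounded uniformly in $j$ and $\eta$. Moreover $\mu_{2n}=-\int p_n^2W\,dv+o(1)$, where $p_n$ is the monic orthogonal polynomial of $W$. Since $W\ge\lambda/2$, this moment stays below a negative constant.

Integrate (20) and compare powers of $\eta$. At $\omega=\eta^{2l}$, with $1\le l\le2n+1$, the term with coefficient $\pm\eta^{l^2}$ dominates, so $F(x)-x$ has the sign $(-1)^{l+1}$. At $\omega=\eta^{1/2}$ the term with $\mu_{2n}$ dominates, and the sign is negative.

There are thus $2n+1$ sign changes, the first from positive to negative. By (5) the zeros are simple, so $n+1$ of them are stable. Section 2.2 realizes them in a network with $n+1$ degrees. This proves (12).

### 4.3 The maximal number of stable states

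Since $H_n=\log n+\gamma_E+o(1)$, the largest $n$ admitted in (12) is $(1+o(1))e^{L/4-\gamma_E}$. Results (5), (7) and (12) combine to

$$\min\{K,\ (1-o(1))e^{L/4-\gamma_E}\}\le M(K,b)\le\min\{K+1,\ (1+o(1))e^{L/4-\gamma_E}\},$$

with error terms that do not depend on $K$. For bounded $K$, Section 3.2 gives the exact value $K+1$. For large $K$, the ratio of $K$ and $K+1$ is close to one. Inserting (6) yields (1) and completes the proof of Result 2.

## 5 Conclusion

The mean-field multistability of Arrhenius two-state units on uncorrelated networks is limited in two ways. A network with $K$ degrees has at most $K+1$ stable states. For $\gamma_0\tau=1$ and $D\to0$, the noise admits at most $(1.2779\ldots+o(1))\,e^{1/(4D^2)}$ of them. Asymptotically, the smaller of the two limits is reached. The second one grows faster than any Arrhenius factor $e^{c/D}$. It is reached by networks whose degrees are placed at the nodes of a Gauss rule.

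These networks are finely tuned, and no restriction was placed on their degree ratios or coupling strength. The barriers between their states have not been estimated, so (1) does not say how many states a finite network can resolve. The count under a prescribed minimal barrier remains open. So does the exact noise level at which $K+1$ stable states first become possible for $K\ge2$.

## Appendix A: Stability of the steady states

Perturbations of (2) proportional to $e^{\xi t}$ lead to the characteristic equation

$$\det\big(1-\hat Z(\xi)J\big)=0,\qquad J_{ij}=a_iP_ic_j/\tau-\gamma_i\delta_{ij},$$

where $\hat Z$ is the Laplace transform of $Z$ (compare [3] for $K=2$). The matrix $J$ is similar to the symmetric matrix $qq^{\mathsf T}-\operatorname{diag}(\gamma_i)$ with $q_i^2=a_ic_iP_i/\tau$. At a root, $\hat Z(\xi)$ must therefore be real and nonzero.

Now $\hat Z(\xi)$ is the average of $\int_0^Xe^{-\xi t}dt$ over the waiting time $X$. For $\operatorname{Re}\xi\ge0$ and $\operatorname{Im}\xi>0$, this integral either vanishes or has negative imaginary part. So all roots in the closed right half-plane are real.

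On $[0,\infty)$, $\hat Z$ decreases from $\tau$ to $0$. Stability thus means that all eigenvalues of $J$ lie below $1/\tau$. This is equivalent to

$$1>\sum_i\frac{q_i^2}{1/\tau+\gamma_i}=\sum_ia_ic_iP_i(1-P_i)=F'(r).$$

## Appendix B: Derivation of (4)

Let $b\ge2$, and put

$$s=|\theta-1|,\quad p=bs,\quad q=\pi s,\quad\Delta=\cosh p-\cos q,\quad X=\frac{\sinh p}\Delta .$$

One has $\theta^2\frac d{d\theta}h(\theta u_0)=\theta S'-S/u_0$, with $S$ and $S'$ evaluated at $\theta u_0-b$. There

$$S=\frac{e^{\pm p}-\cos q\mp i\sin q}{2\Delta},\qquad\operatorname{Im}S'=\frac{X\sin q}{2\Delta},$$

where $\pm$ is the sign of $\theta-1$. Hence (4) is equivalent to

$$V:=\theta(b^2+\pi^2)X\sin q+\pi(e^{\pm p}-\cos q)\pm b\sin q>0 .$$

Note that $\tanh(p/2)\le X\le\coth(p/2)$. Five ranges are distinguished.

*(i) $0<\theta\le\frac12$.* Here $p\ge1$, so $X>0.46$. Also $-\pi\cos q/\sin q=\pi\cot\pi\theta\ge1/\theta-4\theta$. This holds because $1-\pi\theta\cot\pi\theta$ is a series in $\theta^2$ with positive coefficients, which vanishes at $0$ and equals $1$ at $\theta=\frac12$. Since $0.46\pi^2>4$,

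$$V/\sin q>0.46\,\theta b^2+1/\theta-b\ge(2\sqrt{0.46}-1)\,b>0 .$$

*(ii) $\frac12\le\theta<1$.* Here $q\le\pi/2$, so

$$\pi(\cos q-e^{-p})\le\pi p\cos q=bq\cos q\le b\sin q .$$

With $b^2+\pi^2\ge2\pi b$ this gives $V/\sin q\ge b(\pi X-2)$. If $p\ge1$, then $1/X\le\coth1<1.32$. If $p\le1$, then $1-\cos q\le2s\le\sinh p$, so $1/X\le\tanh\frac12+1<1.47$. In both cases $X>2/\pi$.

*(iii) $1<\theta\le2$.* All three terms of $V$ are nonnegative, and the second is positive.

*(iv) $2<\theta\le\frac52$.* Here $\cos q\le0$, $X\le1$, $|\sin q|\le\pi(s-1)$ and $e^p\ge b\,e^{b+1}(s-1)$. Therefore

$$V\ge\pi b(s-1)\Big[e^{b+1}-1-\frac52\Big(b+\frac{\pi^2}b\Big)\Big].$$

The bracket exceeds $1.7$ at $b=2$ and increases with $b$.

*(v) $\theta\ge\frac52$.* Here $p\ge3$, $X<1.11$, $b\le2p/3$ and $\theta\le5s/3$. Thus $\theta(b^2+\pi^2)\le\frac53p(\frac23p+5)\le\frac{35}9p^2$. The terms containing $\sin q$ have total modulus below $5p^2$, whereas $\pi(e^p-1)>2\pi p^2$.

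## Appendix C: Derivation of (11)

The use of the Phragmén–Lindelöf principle below is in the spirit of Bennewitz's proof of the local Borg–Marchenko theorem [12].

Fix $0<a<A$ and put $I(z)=I_0(a\sqrt z)$, where $I_0$ and $K_0$ denote the modified Bessel functions. By the series for $K_0$, the function

$$U(z)=I(z)\log z+2K_0(a\sqrt z)$$

is entire, with $U(0)=-2\log(a/2)-2\gamma_E$. Both $I$ and $U$ have order $\frac12$. Consider

$$\Gamma=I^2\Phi-IU=I^2\,(\Phi-\log z)-2I_0(a\sqrt z)K_0(a\sqrt z).$$

For $\operatorname{Re}w>0$ one has $|I_0(w)|\le e^{\operatorname{Re}w}$, and $I_0(w)K_0(w)\sim1/(2w)$ along rays. By (10), $\Gamma$ tends to zero along every ray in $\Omega$.

Represent $\Phi$ by (8). Since $0\le I(-s)^2=J_0(a\sqrt s)^2\le1$, the formula

$$\tilde\Phi(z)=\int\Big(\frac1{1+s}-\frac1{z+s}\Big)I(-s)^2\,d\rho(s)$$

defines a Pick function, which is $o(|z|)$ on the imaginary axis. Furthermore,

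$$I^2\Phi-\tilde\Phi=I^2(d_0+d_1z)+\int\frac{z-1}{1+s}\;\frac{I(z)^2-I(-s)^2}{z+s}\,d\rho(s).$$

The integrand is entire in $z$. Treating $s\le2|z|+1$ and $s>2|z|+1$ separately bounds it by $Ce^{C\sqrt{|z|}}(1+s)^{-2}$. Thus $\Gamma-\tilde\Phi$ is entire of order at most $\frac12$, and it is $o(|z|)$ on the imaginary axis. By the Phragmén–Lindelöf principle and Liouville's theorem it is constant.

It follows that $\Gamma$ is nondecreasing on the positive axis. Since it tends to zero, $\Gamma\le0$ there, that is, $\Phi\le U/I$. Letting $z\to0$ and then $a\to A$ gives (11).

## Appendix D: Derivation of (13)

Let $f(y)=\delta^2u^2S'(u-b)-\ell(y)$ with $u=|u_0|e^{\delta y}$. This function is analytic in the strip $|\operatorname{Im}y|<\pi$ and decays exponentially at both ends. Its only singularities on the boundary lie at $\pm i\pi$. Since $S'(u-b)=-(u-u_0)^{-2}+O(1)$ and $\ell(y)=-(y-i\pi)^{-2}+O(1)$, the double poles cancel:

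$$f(y)=-\frac{\delta}{y-i\pi}+O(1).$$

The residue is real. The boundary value $\operatorname{Im}f(y+i\pi)$ is therefore a finite measure, made up of a point mass at $y=0$ and a density.

A shift of the contour shows that this measure has the Fourier transform $i\sinh(\pi\xi)\hat f(\xi)$. In particular, its total mass is zero. Write it as $\pi\varepsilon'$, with $\varepsilon(\pm\infty)=0$. Since $\hat\ell(\xi)=\pi\xi/\sinh\pi\xi$, one obtains $f=\ell*\varepsilon$.

It remains to bound $\varepsilon$. The function $\ell$ is real on the boundary line. With $\theta=e^{\delta y}$ and $\psi(w)=(w/2)^2/\sinh^2(w/2)$, one finds for $y\ne0$

$$\pi\varepsilon'(y)=-\frac{\delta^2\theta^2}{(\theta-1)^2}\operatorname{Im}\psi\big((\theta-1)u_0\big).$$

The function $\psi$ is even and real on the real axis. For $|\operatorname{Im}w|\le|\operatorname{Re}w|$ it obeys $|\psi'(w)|\le C|w|e^{-|\operatorname{Re}w|/2}$. Integration along a vertical segment gives, for $b\ge\pi$,

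$$|\varepsilon'(y)|\,dy\le C\,\theta\,e^{-b|\theta-1|/2}\,d\theta .$$

This is integrated from $\theta=\infty$ if $y>0$, and from $\theta=0$ if $y<0$. For $\theta\ge\frac12$ the result is at most $C\delta\theta^2e^{-b|\theta-1|/2}$, and in this range $b|\theta-1|/2\ge|y|/4$ for large $b$. For $\theta<\frac12$ it is at most $C\theta^2e^{-b/4}$. Since $\theta^2=e^{\beta y}$, the bound in (13) follows.
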